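# Bayes-optimal detection of two communities under unknown monotone degree heterogeneity

Claude

*Autonomous unpublished manuscript*

The degree-corrected stochastic block model postulates that, communities aside, nodes $i$ and $j$ connect with probability $q_iq_j$. This article replaces the product by an arbitrary unknown matrix, subject only to monotonicity: a more popular node is at least as likely to link to every node. We consider two symmetric classes and background probabilities at most $\rho$, where $\rho$ stays away from one and $n\rho\to\infty$ at any speed. Class effects have the critical relative order $(n\rho)^{-1/2}$. We determine the best overlap available to an oracle that knows the whole background matrix and the class contrast. We then prove that, for every $\epsilon>0$, a polynomial-time algorithm given only the graph and bounds on the parameters comes within $\epsilon$ of that overlap. In this setting, having no model for the degree heterogeneity costs nothing in detectability threshold or in asymptotic accuracy.

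## I. INTRODUCTION

Community detection has to separate two sources of structure in a network: nodes belong to classes, and they differ in popularity. The degree-corrected stochastic block model (DCSBM) [1] does so by connecting $i$ and $j$, of classes $a$ and $b$, with probability $q_iq_jC_{ab}$. For dense graphs, Tiomoko Ali and Couillet [2], [3] studied the regime $C_{ab}=1+O(n^{-1/2})$, in which at most partial recovery is possible. They subtract a rank-one fit built from the degrees and normalize by a power $\alpha$ of the degrees. They then estimate the $\alpha$ with the lowest detectability threshold. Behind their work lies the question of how well one can cluster when the heterogeneity must be learnt from the same graph.

In this regime the product form is a severe assumption. The class term has operator norm of order $\sqrt n$. Merely replacing $q_iq_j$ by $q_iq_j/(1+q_iq_j)$ generally leaves, after any rank-one fit, a residual of order $n$. We therefore replace $q_iq_j$ by any symmetric matrix $P$ whose rows are ordered entrywise, in an unknown order. This class is familiar from shape-constrained estimation [4], [5]. It contains every model $P_{ij}=f(q_i,q_j)$ with $f$ nondecreasing, and requires neither smoothness nor low rank.

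Two examples show the difficulty.

- The background $P_{ij}=\frac14+\frac14 1_{i+j\le n}$ has on the order of $\sqrt n$ eigenvalues above the noise level.
- Let the $q_i\in[\frac14,\frac12]$ lie on a grid of mesh $y/\sqrt n$, and let $\tau_i=\pm1$ record the parity of the grid point. Then $P_{ij}=q_iq_j(1+y\tau_i\tau_j/\sqrt n)$ is monotone. It contains a counterfeit partition with the same algebraic form as the true one, and of any constant strength $y$. The degrees determine $q_i$ only up to an error comparable with the mesh, so $\tau$ cannot be read off from them.

Our main result is that the accuracy of an oracle knowing $P$ is nevertheless attainable in polynomial time, up to any fixed $\epsilon$. It holds for two symmetric classes, from arbitrarily slowly diverging degrees to dense graphs.

Optimal accuracy is understood for homogeneous two-class models, with diverging degrees [6] and with bounded degrees [7], [8]. For heterogeneous dense models, Guionnet, Ko, Krzakala and Zdeborová [9] computed information-theoretic limits. Message-passing and spectral methods followed in [10], [11], and lower bounds for general variance profiles in [12]. These heterogeneous analyses treat the mean and variance of the data in the absence of signal as known. Jin and Wang [13] go beyond the product form with a specified logistic link. Abbe, Li and Sly [14] estimate the leading components of sparse graphons whose expected degrees are all equal. These results do not provide optimal accuracy over an unknown nonparametric background.

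Several of our ingredients are borrowed. We use the Bethe Hessian [15] at the parameter where the informative eigenvalue vanishes, as advocated in [16], and analyze it with self-avoiding walks [17]. Related local constructions of eigenvectors appear in [8], [18], [19]. Semidefinite programs with bounded diagonal are used for robustness in [8], [20]. Refinement on held-out nodes follows [7], and the oracle bound is a cavity argument based on pinning [21], [22].

The main new step is to remove the background without estimating it at the scale of the signal. Monotonicity makes each row of $P$ a Lipschitz function of the expected degree. Products of independent degree measurements estimate the powers of that degree without bias, in the spirit of polynomial errors-in-variables regression [23]. Within a spectral subspace of small dimension, orthogonality to these products certifies that a vector is unaffected by $P$.

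*Notations:* For vectors, $\langle v,w\rangle=\frac1n\sum_iv_iw_i$, $\|v\|^2=\langle v,v\rangle$ and $\|v\|_1=\frac1n\sum_i|v_i|$. Products, functions and inequalities of vectors are entrywise, and vectors indexed by a subset are extended by zero. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the usual operator and Frobenius norms, and $\circ$ is the entrywise product. $\Pi_E$ is the orthogonal projection on $E$. The letter $G$ denotes a standard Gaussian variable or vector, and w.h.p. means with probability tending to one.

## II. MAIN RESULTS

### A. Model and assumptions

The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform on $\{\pm1\}$. Let $P$ be a deterministic symmetric matrix with entries in $[0,\rho]$, and put $d=n\rho$. Given $\sigma$, the adjacency matrix $A$ has zero diagonal and, up to symmetry, independent Bernoulli entries of means
$$p_{ij}=P_{ij}\Big(1+\frac{\lambda\sigma_i\sigma_j}{\sqrt d}\Big).$$
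The parameters $P,\rho,\lambda$ may depend on $n$.

**Assumption 1.** For a constant $\Lambda>1$:

1) For all $i,i'$, either $P_{ij}\ge P_{i'j}$ for every $j$, or $P_{ij}\le P_{i'j}$ for every $j$.
2) $d\to\infty$ and $\rho\le1-1/\Lambda$.
3) $|\lambda|\le\Lambda$.

The overlap of an estimate $\hat\sigma\in\{\pm1\}^n$ is $|\langle\hat\sigma,\sigma\rangle|$.

### B. The optimal overlap

Define
$$T_{ij}=\frac{P_{ij}}{d(1-P_{ij})}\in\Big[0,\frac\Lambda n\Big],\qquad \psi(x)=\mathbb E\tanh(x+\sqrt xG),\qquad \omega(x)=\mathbb P(|G|\le\sqrt x).$$
Let $\xi^\star\ge0$ be the largest fixed point of the monotone map $\Psi(\xi)=\lambda^2T\psi(\xi)$, and set
$$\mathrm{Opt}=\frac1n\sum_{i=1}^n\omega(\xi_i^\star).$$

**Theorem 1 (Oracle bound).** Under Assumption 1, every estimator, even one depending on $P$ and $\lambda$, satisfies
$$\mathbb E|\langle\hat\sigma,\sigma\rangle|\le\mathrm{Opt}+o(1).$$

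**Theorem 2 (Attaining the oracle bound).** For all $\Lambda>1$ and $\epsilon>0$, there is a randomized polynomial-time algorithm with input $(A,\rho)$ such that, under Assumption 1,
$$\mathbb E|\langle\hat\sigma,\sigma\rangle|\ge\mathrm{Opt}-\epsilon-o(1).$$

By Lemma 1 below, $\mathrm{Opt}\to0$ if $\limsup\lambda^2\|T\|\le1$, and $\liminf\mathrm{Opt}>0$ if $\liminf\lambda^2\|T\|>1$. The detectability threshold is therefore $\lambda^2\|T\|=1$, whether or not $P$ is known.

The input $\rho$ need only be an upper bound of the right order, since $\lambda^2T$ does not depend on its choice. For the dense DCSBM with $C_{ab}=1\pm M/\sqrt n$, one has $\lambda^2T_{ij}=M^2q_iq_j/(n(1-q_iq_j))$. In that case the algorithm does at least as well, up to $\epsilon$, as every $\alpha$-normalization of [2], without being told that $P$ is a product.

### C. The algorithm

The tuning constants are integers $t\ge3$ and $k$, small numbers $\eta,h$, and a large number $R$. We also use the constant $C_1$ of Lemma 4 and
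$$c_0=\frac1{4C_1\Lambda},\qquad c_1=\frac{c_0^2}{128\Lambda^5},\qquad \nu=\frac1{16C_1\Lambda^6}.$$
All of them depend only on $\Lambda$ and $\epsilon$.

**Step 1: degree measurements.** Send each node independently to $S_0$, $S'$ or $W$, with probabilities $\eta,\eta,1-2\eta$. Send each node of $W$ to one of $S_1,\dots,S_k$ with probability $\eta/k$ each. Otherwise send it to a uniformly chosen *part* among $U_1,\dots,U_J$, where $J=\lceil2t/\eta\rceil$. For $i\notin S_0$, let
$$b_i=\Big\lfloor\min\Big\{\sqrt d,\ \frac{1-2\eta}{\eta\sqrt d}\sum_{j\in S_0}A_{ij}\Big\}\Big\rfloor .$$
The level sets of $b$ are the *bins*, and there are at most $\sqrt n+1$ of them. A vector is *centered* if it sums to zero on each bin. For $v$ indexed by a set $V$, let $v^\circ$ be obtained by subtracting its bin means within $V$.

For $i,j\in W$, let $\hat P_{ij}$ be the average of $A_{i'j'}$ over $i',j'\in S'$ with $b_{i'}=b_i$ and $b_{j'}=b_j$, truncated to $[0,\rho]$. An empty average is zero. The role of the modularity matrix is played by
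$$L_{ij}=\frac{A_{ij}-\hat P_{ij}}{\sqrt d\,(1-\hat P_{ij})}\quad(i\ne j),\qquad L_{ii}=0 .$$
For $i$ in a part and $1\le a\le k$, put
$$\hat x_{ia}=\frac1{\sqrt d}\sum_{j\in W}\Big[\hat P_{ij}+\frac k\eta1_{j\in S_a}(A_{ij}-\hat P_{ij})\Big],\qquad \hat\Delta_{ia}=\prod_{a'=1}^a(\hat x_{ia'}-b_i),$$
and let $\hat\Delta_{i0}=1$.

**Step 2: an initial vector $m_0(V)$.** Let $V$ be a union of parts. Draw a symmetric mask $\chi$ on $V\times V$ with independent Bernoulli$(1-\eta)$ entries. Put $\hat Y=\chi\circ L$, and let $\hat D$ be diagonal with entries $\min\{\Lambda,\sum_j\hat Y_{ij}^2\}$. For each $z\in h\mathbb Z\cap[-\Lambda^2,\Lambda^2]$, form the Bethe Hessian
$$\hat H(z)=z^2I-z\hat Y+\hat D .$$
Take its $\lceil h^{3/2}n\rceil$ eigenvectors with eigenvalues closest to zero. Let $E$ be the span of these vectors over all $z$, so that $\dim E=O(\sqrt h\,n)$.

Let $\hat\Pi$ project on the span of the vectors $(\hat\Delta_{ia}1_{b_i=b})_{i\in V}$, over all $a$ and $b$. Let $E_0\subset E$ be spanned by the eigenvectors of $\Pi_E\hat\Pi\Pi_E$ in $E$ with eigenvalue at most $h^{1/5}$.

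Let $\mathcal Z$ be the set of positive semidefinite matrices on $V$ with centered columns and
$$Z_{ii}\le R^2,\qquad \operatorname{tr}Z\le C_1n,\qquad \operatorname{tr}\big((I-\Pi_{E_0})Z\big)\le nR^{-6}.$$
Maximize $|\Gamma(Z)|$ over $\mathcal Z$, to accuracy $1/n$, where
$$\Gamma(Z)=\frac1{\eta n}\sum_{i,j\in V}(1-\chi_{ij})L_{ij}Z_{ij}.$$
This amounts to two semidefinite programs. Write the solution as $\sum_r\nu_rv_rv_r^{\mathsf T}$ with orthogonal $v_r$ and $\|v_r\|=1$. Among the $v_r$ with $\nu_r\ge\nu$, let $m_0(V)$ maximize $|\Gamma(v_rv_r^{\mathsf T})|$. Set $m_0(V)=0$ if there is none.

**Step 3: refinement.** The *field* of a vector $v$ on a part $U$ is the restriction to $U$ of $Lv^\circ+\sqrt\eta\,G$, with fresh $G$. For $1\le r\le t$ and $V$ a union of parts among $U_{t+1},\dots,U_J$, define $m_r(V)$ as follows.

1) For each part $U\subset V$, let $g$ be the field of $m_{r-1}(V\setminus U)$ on $U$. In each bin $b$, fit the law of $|\mu+sG|$ to the empirical law of the $|g_i|$, by minimizing the Wasserstein distance $W_1$ over a $1/n$-grid of $[0,\Lambda^2]\times[\sqrt\eta,\sqrt{\Lambda+1}]$. With the fitted values $(\hat\mu_b,\hat s_b)$, set
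$$m_i^U=\tanh\big(\hat\mu_{b_i}g_i/\hat s_{b_i}^2\big),\qquad i\in U.$$

2) If $r=1$, call a bin strong when $\hat\mu_b\ge c_0/3$. Choose the interval of bin indices of length $c_1\sqrt d$ whose strong bins contain the most nodes of $U$. Set $m^U$ to zero outside these strong bins.

3) Let $\tilde g^U$ be the field of $m^U$ on $U_r$, and fix a part $U^*\subset V$. For $U\ne U^*$, reverse the signs of $m^U$ and of the corresponding $g$ if $\langle\tanh\tilde g^U,\tanh\tilde g^{U^*}\rangle<0$. Then set $m_r(V)=\sum_Um^U$.

**Step 4: output.** Run level $t$ on $V=U_{t+1}\cup\dots\cup U_J$. Output the signs of the resulting fields $g$ on $V$, and $+1$ elsewhere.

Step 2 is called at most $J^t$ times. The algorithm thus solves a bounded number of eigenvalue problems and semidefinite programs.

## III. PROOFS

### A. Preliminary results

For the analysis, number the nodes so that the rows of $P$ are nonincreasing in $i$. Then $T$ is nonincreasing in both indices. Let $j_c$ be the indicator of the first $\lceil cn\rceil$ nodes. We often use the following observation:

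(O) If $q\ge0$, then $Tq$ is nonincreasing. A nonnegative nonincreasing vector, bounded by $C$ and of mean at least $c$, dominates $c'j_{c'}$ for some $c'=c'(c,C)>0$.

The function $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi'(0)=1$ and $\psi(\infty)=1$, and it equals $\mathbb E\tanh^2(x+\sqrt xG)$ [6]. Being analytic on $(0,\infty)$ and not affine, it is strictly concave. The function $\omega$ is concave and satisfies $|\omega(x)-\omega(x')|\le|x-x'|^{1/2}$. The iterates $\bar\xi^r=\Psi^r(\infty)$, $r\ge1$, lie in $[0,\Lambda^3]^n$ and decrease to $\xi^\star$.

**Lemma 1 (Fixed point).**

(a) For each $e>0$ there are $\delta>0$ and $r$, depending only on $e,\Lambda$, such that $\lambda^2\|T\|\le1+\delta$ implies $\|\bar\xi^r\|\le e$.

(b) Suppose $\lambda^2\|T\|\ge1+\delta$, and let $c>0$ be small enough in terms of $\delta,\Lambda$. Then $\xi^\star\ge cj_c$. Moreover there are positive numbers $\alpha_r\uparrow1$, depending only on $c,\Lambda$, such that $\alpha_r\bar\xi^r\le\Psi^r(cj_c)\le\xi^\star$ for $r\ge1$.

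*Proof.* (a) We have $\psi(x)<x$ for $x>0$. Hence $\xi\in[0,\Lambda^3]^n$ and $\|\xi\|\ge e$ imply $\|\psi(\xi)\|^2\le\|\xi\|^2-c_e$ for some $c_e>0$. For small $\delta$, $\|\bar\xi^r\|^2$ therefore drops by $c_e/2$ at each step until it is below $e^2$.

(b) A Perron vector $\phi\ge0$ of $T$ with $\|\phi\|=1$ satisfies $\phi=T\phi/\|T\|\le\Lambda^3$. Since $\psi'(0)=1$, we have $\Psi(c'\phi)\ge c'\phi$ for small $c'$. Thus $\xi^\star\ge c'\phi\ge cj_c$ by (O), and $\Psi^r(cj_c)\le\xi^\star$.

Each row of $T$ is nonincreasing, so $\lambda^2Tj_c\ge c\lambda^2T1\ge c\bar\xi^r$ for all $r$. We may therefore take $\alpha_1=c\psi(c)$. By concavity and $\bar\xi^r\ge cj_c$, we may then take
$$\alpha_{r+1}=\min\Big\{1,\ \alpha_r+c\min_{c\le x\le\Lambda^3}\big[\psi(\alpha_rx)-\alpha_r\psi(x)\big]\Big\}.$$
Strict concavity forces $\alpha_r\to1$. ∎

Apply (a) with $e=\epsilon^2$, which fixes $\delta$. If $\lambda^2\|T\|\le1+\delta$, then $\mathrm{Opt}\le\epsilon$ and Theorem 2 is trivial. Passing to a subsequence, we assume $\lambda^2\|T\|\ge1+\delta$ through Section III-D. In particular $\lambda^2\ge1/\Lambda$.

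*Conventions.* Constants $c,C$ depend only on $\Lambda,\delta$. Constants with a parameter as subscript may also depend on that parameter and on $\eta$. Limits of random quantities are in probability. We fix $t$, then a sufficiently small $\eta$, and write $X\approx0$ if, for every $e>0$,
$$\lim_{R\to\infty}\ \limsup_{k\to\infty}\ \limsup_{h\to0}\ \sup\ \limsup_{n\to\infty}\ \mathbb P(|X|>e)=0,$$
where the supremum is over admissible model sequences. For vectors, $v\approx w$ means $\|v-w\|\approx0$. An event is *likely* if the indicator of its complement is $\approx0$. Bounds $O_P(\cdot)$ hold as $n\to\infty$, with tightness uniform in $R,k,h$. Every set $V$ on which Step 2 or Step 3 is run has $|V|\ge(1-5\eta)n$ w.h.p.

Put
$$\theta_i=\frac1d\sum_{j}P_{ij},\qquad x_i=\frac1{\sqrt d}\sum_{j\in W}P_{ij},\qquad \Delta_i=x_i-b_i,\qquad y_{ij}=\frac{A_{ij}-P_{ij}}{\sqrt d\,(1-P_{ij})}.$$
Monotonicity gives
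$$\sum_j|P_{ij}-P_{i'j}|=d|\theta_i-\theta_{i'}|,\qquad \sum_{j\in W}|P_{ij}-P_{i'j}|=\sqrt d\,|x_i-x_{i'}|.\tag{1}$$
Let $\mathbb P_0$ be the law with $\lambda=0$. Under it, $y_{ij}$ has mean zero and variance $T_{ij}$. Given $\sigma$, the entry $A_{ij}$ has density $1+\lambda\sigma_i\sigma_jy_{ij}$ relative to $\mathbb P_0$.

Let $\mathcal F$ be generated by the node splits, the masks, the labels of and edges among the nodes outside the parts, and the counts $N_{ia}=\sum_{j\in S_a}A_{ij}$ for $i$ in a part and $0\le a\le k$. The quantities $b$, $\Delta$, $\hat P$ and $\hat\Pi$ are $\mathcal F$-measurable.

**Lemma 2 (Degree measurements).**

(a) Given $i\notin S_0$, the variables $\Delta_i$ and $b_i-(1-2\eta)\sqrt d\,\theta_i$ have exponential moments of every order, bounded in terms of the order and $\eta$.

(b) W.h.p., $\sum_{i,j\in W}(\hat P_{ij}-P_{ij})^2\le n^{4/5}d$.

(c) Let $\phi$ be a vector supported on the parts with $\|\phi\|_\infty\le C$, and $\Pi$ an orthogonal projection of rank at most $r$, both $\mathcal F$-measurable. Then $\mathbb E\|\Pi(\phi\sigma)\|^2\le C(r/n+kn^{-1/4})$.

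*Proof.* (a) Marginally, $N_{i0}$ is a sum of independent Bernoulli$(\eta P_{ij})$ variables. Also, $x_i$ is a sum of independent terms bounded by $n^{-1/2}$. Apply Bennett's and Hoeffding's bounds on the moment generating function.

(b) By (a), w.h.p. any two nodes in one bin satisfy $d|\theta_i-\theta_{i'}|\le\sqrt d\log n$. Also w.h.p., every bin with at least $n^{1/4}$ nodes has a fraction at least $\eta/2$ of them in $S'$. The smaller bins hold at most $2n^{3/4}$ nodes and contribute at most $4n^{3/4}d$.

On the large bins, define $\bar P$ like $\hat P$ with $P$ in place of $A$. Write $|P_{ij}-P_{i'j'}|\le|P_{ij}-P_{i'j}|+|P_{i'j}-P_{i'j'}|$ and use (1). This gives $\sum|\bar P_{ij}-P_{ij}|\le(1+2/\eta)n\sqrt d\log n$. The sum of squares is at most $\rho$ times this, hence at most $C_\eta n^{1/2}d\log n$.

Finally, given the labels, splits and bins, $\mathbb E(\hat P_{ij}-\bar P_{ij})^2\le C_\eta(\rho n^{-1/2}+\rho^2/d)$. Summing and applying Markov's inequality proves (b).

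(c) Expanding the density gives
$$\mathbb P(N_{ia}=m\mid\sigma)=\sum_{I\subset S_a}\mathbb E_0\Big[1_{N_{ia}=m}\prod_{j\in I}y_{ij}\Big]\prod_{j\in I}\lambda\sigma_i\sigma_j .$$
By Bessel's inequality and $\lambda^2T_{ij}\le\Lambda^3/n$, this differs from $\mathbb P_0(N_{ia}=m)$ by at most $\Lambda^3\mathbb P_0(N_{ia}=m)/n$ in mean square. The count has variance at most $n$, so Cauchy–Schwarz gives $\sum_m\mathbb P_0(N_{ia}=m)^{1/2}\le Cn^{1/4}$. The expected total variation distance between the two laws is thus at most $Cn^{-1/4}$.

Summing over $a$ yields $\mathbb E|\mathbb E[\sigma_i\mid\mathcal F]|\le Ckn^{-1/4}$. Given $\mathcal F$, the labels in the parts are independent. Their fluctuations contribute $Cr/n$, and their means contribute $Ckn^{-1/4}$. ∎

We measure the exposure of a vector $v$ on $W$ to the background by the seminorm
$$\|v\|_*=\frac1n\sum_b\ \sup_f\Big|\sum_{i:\,b_i=b}v_if(\Delta_i)\Big|,$$
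where $f$ ranges over 1-Lipschitz functions with $|f(0)|\le1$. Let $K=(\frac1n\sum_{i\in W}e^{2|\Delta_i|})^{1/2}$, which is $O_P(1)$ by Lemma 2(a). Then $\|v\|_*\le K\|v\|$. Below, $\varepsilon$ ranges over sign vectors that are constant on bins.

**Lemma 3 (Removing the background).**

(a) Let $v$ be centered, and let $w_{ij}=1/(1-\hat P_{ij})$. Then, on $W$,
$$d^{-1/2}\big\|\big(w\circ(P-\hat P)\big)v\big\|_1\le\Lambda\|v\|_*.$$

(b) There are numbers $e_k\to0$ such that, for every $k$ and $v$,
$$\|v\|_*\le e_kK\|v\|+C_k\sum_{a=0}^k\max_\varepsilon\langle v,\varepsilon\Delta^a\rangle .$$
In particular, $\|v\|_*\to0$ if $\|v\|\le2$ and $\|\Pi v\|\to0$ for every $\mathcal F$-measurable projection $\Pi$ of rank $O(\sqrt n)$.

*Proof.* (a) The term with $\hat P$ vanishes, because $w$ and $\hat P$ depend only on the bins. Fix any signs $\tau_i$. By (1), on each bin the quantity $d^{-1/2}\sum_{i\in W}\tau_iw_{ij}P_{ij}$ is a $\Lambda$-Lipschitz function of $\Delta_j$. Extend this function to $\mathbb R$ and subtract its value at zero, which centering allows.

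(b) The functions $x^ae^{-|x|}$ span a dense subspace of $C_0(\mathbb R)$. Indeed, suppose a finite signed measure $\mu$ annihilates them. The Fourier transform of $e^{-|x|}\mu$ is then analytic in a strip with all derivatives zero at the origin, so $\mu=0$.

The functions $f(x)e^{-|x|}$, for $f$ as above, form a compact subset of $C_0(\mathbb R)$. Each $f$ is therefore within $e_ke^{|x|}$ of a polynomial of degree $k$ with coefficients bounded by $C_k$, where $e_k\to0$. Apply this in each bin. For the last claim, project on the span of the vectors $\Delta^a1_{b_i=b}$ and let the degree grow after $n$. ∎

### B. Eigenstructure of the Bethe Hessian

Condition on the node splits, and fix a set $V$ used in Step 2. Let $T'$ be $(1-\eta)T$ restricted to $V\times V$, and let $\gamma=\|T'\|$. Since $\|T-T'\|_F\le C\sqrt\eta$, we have $\lambda^2\gamma\ge1+\delta/2$ for small $\eta$. Let $\phi\ge0$ be a Perron vector of $T'$ with $\|\phi\|=1$, so that $\phi\le\Lambda^3$. Put
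$$z=\lambda\gamma,\qquad \kappa=(1+\delta/4)^{-1},\qquad D=\operatorname{diag}(T'1).$$
Note that $\gamma/z^2\le(1+\delta/2)^{-1}<\kappa$ and $1/\Lambda\le|z|\le\Lambda^2$.

Let $Y=\chi\circ y$ on $V$, with zero diagonal. Let $(Y_l)_{ij}$ be the sum, over self-avoiding paths of length $l$ from $i$ to $j$, of the product of the entries of $Y$ along the path, with $Y_0=I$. Define
$$u^0=\phi\sigma,\qquad u^l=z^{-l}Y_lu^0 .$$
Let $\mathcal G$ be generated by the splits, masks, labels and all entries of $A$ except those with $i,j\in V$ and $\chi_{ij}=1$.

**Lemma 4 (Walk sums).** Fix $l\ge1$. The following hold with $C,C_1$ independent of $l$ and $\eta$.

(a) Uniformly in $i$, $\mathbb E(u_i^l-u_i^{l-1})^2\le C\kappa^l+o(1)$ and $\mathbb E|u^l_i|^{10}\le C+o(1)$. W.h.p., $\|u^l\|^2\le C_1$.

(b) $\mathbb E\|Y_l\|_F^2\le n\gamma^l+o(n)$.

(c) The matrix $\mathcal E=YY_l-Y_{l+1}-DY_{l-1}$ satisfies $\mathbb E\|\mathcal E\|_F^2=o(n)$ and $\mathbb E\|\mathcal Eu^0\|^2\to0$.

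(d) W.h.p., $u^l=u^0+\zeta+O(n^{-1/3})$ entrywise. Given $\mathcal G$, the vector $\zeta$ has mean zero and covariance at most $C_lI$.

*Proof.* Condition on $\sigma$. Then $\mathbb EY_{ij}=\lambda T'_{ij}\sigma_i\sigma_j$ and $\mathbb EY_{ij}^2=T'_{ij}(1+o(1))$ for $i\ne j$. Whether or not we also condition on $\mathcal G$, the entries are independent up to symmetry. They satisfy $|\mathbb EY_{ij}^a|\le C_a/n$ for every $a\ge1$, with an extra factor $d^{-1/2}$ when $a\ge3$.

A monomial with $e$ distinct edges thus has expectation $O(n^{-e})$. Consider the sum of absolute expectations over connected monomials of bounded degree that contain a given node. Counting free nodes shows that this sum is:

- $O(1)$ in general;
- $O(1/n)$ if a second node is prescribed or a cycle is required;
- $O(d^{-1/2})$ if some edge must occur at least three times.

(a) Define a tree version of the walk sums by $\tilde u^0=u^0$ and $\tilde u_i^l=z^{-1}\sum_jY_{ij}\tilde u_j^{l-1}$, using independent copies of the edge variables on distinct edges of the tree of walks. Expand a joint moment of $u_i^0,\dots,u_i^l$ and the corresponding moment of $\tilde u$. Tuples of walks whose distinct prefixes end at distinct nodes contribute identically. The remaining tuples contribute $O(1/n)$: for $u$ they contain a cycle, and for $\tilde u$ they lose a free index. So it suffices to study $\tilde u$.

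Up to $o(1)$, $\tilde u^l$ has mean $u^0$. Its increments have mean zero and, by induction, variances $(T'/z^2)^l\phi^2$. These are at most $C\kappa^l$ entrywise, because $\|T'v\|_\infty\le\Lambda\|v\|$. Cumulants of $\tilde u_i^l$ of order at least three are $o(1)$, by additivity over $j$. This proves both moment bounds.

Monomials in $(u_i^l)^2$ and $(u_{i'}^l)^2$ are independent unless they share an edge. The covariance is therefore $O(1/n)$ for $i\ne i'$, and $\|u^l\|^2$ concentrates.

(b) Two distinct paths with the same endpoints contain a cycle. Identical pairs contribute at most $(1+o(1))1^{\mathsf T}T'^l1\le(1+o(1))n\gamma^l$.

(c) Let $D'$ be diagonal with entries $\sum_jY_{ij}^2$. Prepending an edge to a path gives a longer path, an immediate backtrack, or a cycle. Hence every monomial of $YY_l-Y_{l+1}-D'Y_{l-1}$ contains a cycle or a triple edge, and the counting bounds apply. Moreover $\mathbb E(D'_{ii}-D_{ii})^4\to0$, so Cauchy–Schwarz lets us replace $D'$ by $D$.

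(d) Take $\zeta=u^l-\mathbb E[u^l\mid\mathcal G]$. Its conditional covariances are $O(1)$ on the diagonal and $O(1/n)$ off it. The matrix $\bar Y=\mathbb E[Y\mid\mathcal G]$ has entries $O(1/n)$, so $\mathbb E[u^l\mid\mathcal G]=z^{-l}\bar Y^lu^0+O(1/n)$. Hoeffding's inequality for the mask gives $\bar Yu^0=zu^0+O(n^{-1/3})$ entrywise w.h.p. ∎

Choose $\ell=\ell(h)$ with $\kappa^\ell\le h^2$, and write $u=u^\ell$. Lemmas 2(c) and 4(d) show that
$$n^{1/30}\|\Pi u\|\to0\quad\text{for every $\mathcal F$-measurable projection $\Pi$ of rank at most }n^{9/10}.\tag{2}$$

The next two lemmas show that $E_0$ retains the informative vector $u$ and discards the directions exposed to the background.

**Lemma 5.** $\operatorname{dist}(u,E_0)\to0$ as $n\to\infty$ and then $h\to0$.

*Proof.* Let $H(z)=z^2I-zY+D$. By Lemma 4(c), up to a vector of vanishing norm,
$$H(z)u=z^2(u^\ell-u^{\ell+1})+D(u^\ell-u^{\ell-1}).$$
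So $\|H(z)u\|=O_P(h)$, and hence $\|Yu\|=O_P(1)$. For the grid point $z'$ nearest to $z$, it follows that $\|H(z')u\|=O_P(h)$.

*Few eigenvalues are near zero.* For small $h$ we have $\gamma/z'^2\le\kappa$. Let $Q=\sum_{l\le\ell}z'^{-l}Y_l$. Telescoping with Lemma 4(c) gives, up to $o_P(\sqrt n)$ in Frobenius norm,
$$H(z')Q=z'^2I-z'^{1-\ell}Y_{\ell+1}+z'^{-\ell}DY_\ell .$$
By Lemma 4(b), $\|Q\|_F=O_P(\sqrt n)$ and $\|H(z')Q-z'^2I\|_F=O_P(h\sqrt n)$. Let $\tau=h^{4/5}$, and multiply on the left by the spectral projection of $H(z')$ on $[-2\tau,2\tau]$. Taking Frobenius norms shows that its rank is $O_P(h^{8/5}n)$.

*Passing to the observed matrix.* With $B_{ij}=(P_{ij}-\hat P_{ij})/(1-\hat P_{ij})$, we have exactly
$$\hat Y=Y-B\circ Y+N,\qquad N=\chi\circ B/\sqrt d .$$
On the event of Lemma 2(b), both $\|N\|_F^2$ and $\mathbb E[\|B\circ Y\|_F^2\mid\mathcal G]$ are $O(n^{4/5})$. The counting bound with two prescribed nodes gives
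$$\mathbb E\big[\|(B\circ Y)u\|^2\mid\mathcal G\big]\le C_\ell\,n^{-2}\sum_{i,j}|B_{ij}|\to0 .$$
Also $\sum_i|\hat D_{ii}-D_{ii}|=o_P(n)$, and both diagonals are bounded. Therefore
$$\|\hat H(z')-H(z')\|_F^2=o_P(n),\qquad \|(\hat H(z')+z'N)u\|=O_P(h).$$
By the Hoffman–Wielandt inequality, $\hat H(z')$ has $O_P(h^{8/5}n)$ eigenvalues in $[-\tau,\tau]$. With probability tending to one as $h\to0$, all the corresponding eigenvectors belong to $E$.

*Removing $N$.* This matrix may have very large norm, but it is $\mathcal F$-measurable. On the event of Lemma 2(b), let $\Pi$ be its spectral projection on the eigenvalues of modulus above $n^{-1/40}$. It has rank at most $n^{9/10}$. Put $u'=u-\Pi u$, so that $\|Nu'\|\to0$.

The matrix Bernstein inequality, applied given $\mathcal G$, yields $\|\hat H(z')+z'N\|=O_P(\log n)$. Together with (2), this gives $\|\hat H(z')u'\|=O_P(h)$. On the event above, we conclude that $\operatorname{dist}(u,E)=O_P(h/\tau)=O_P(h^{1/5})$.

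Finally, $\|\hat\Pi u\|\to0$ by (2), so $\|\hat\Pi\Pi_Eu\|=O_P(h^{1/5})$. The definition of $E_0$ gives
$$\operatorname{dist}(\Pi_Eu,E_0)\le h^{-1/10}\|\hat\Pi\Pi_Eu\|=O_P(h^{1/10}).\qquad∎$$

**Lemma 6.** The quantity $\beta=\sup\{\|v\|_*:v\in E_0,\ \|v\|\le1\}$ tends to zero as $n\to\infty$, then $h\to0$, then $k\to\infty$.

*Proof.* Condition on everything except the edges between $V$ and $S_1,\dots,S_k$. This determines $E$. The $\hat x_{ia}$ are then independent, with means $x_i+o_{ia}$, where
$$o_{ia}=\frac1{\sqrt d}\sum_{j\in W}\Big(\frac k\eta1_{j\in S_a}-1\Big)(P_{ij}-\hat P_{ij})+\frac{k\lambda}{\eta d}\sum_{j\in S_a}P_{ij}\sigma_i\sigma_j .$$
The subdivision of $W$ is independent of $\hat P$. The first sum thus has independent mean-zero terms bounded by $C_kn^{-1/2}$, and by Lemma 2(b) its variances add up to $o(n)$ over $i$. The second sum is $O(n^{-1/2})$ in every $L^p$.

Hence $\|o_{\cdot a}\|\to0$, and $o_{ia}$, $\Delta_i$ and $\hat x_{ia}-b_i$ have unconditional moments of all orders bounded in $n$. By Hölder's inequality,
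$$\hat\Delta_{\cdot a}=\Delta^a+\zeta+\zeta',\qquad\|\zeta'\|\to0 .$$
Here the $\zeta_i$ are conditionally independent with mean zero, and have bounded unconditional moments.

There are at most $2^{\sqrt n+1}$ sign vectors $\varepsilon$. Gaussian symmetrization and Gaussian concentration give
$$\mathbb E\max_\varepsilon\|\Pi_E(\varepsilon\zeta)\|\le C\,\mathbb E\Big[\Big(\frac1n\sum_i(\Pi_E)_{ii}\zeta_i^2\Big)^{1/2}+n^{-1/4}\|\zeta\|_\infty\Big]\le C_kh^{1/8}+o(1).$$
The last step uses $\sum_i(\Pi_E)_{ii}^2\le\dim E$ and $\mathbb E\|\zeta\|_\infty\le C_kn^{1/8}$.

For $v\in E_0$ with $\|v\|\le1$, we have $\|\hat\Pi v\|\le h^{1/10}$. Therefore
$$\langle v,\varepsilon\Delta^a\rangle\le h^{1/10}\|\hat\Delta_{\cdot a}\|+\|\Pi_E(\varepsilon\zeta)\|+\|\zeta'\| .$$
Lemma 3(b) completes the proof. ∎

### C. The initial vector

**Proposition 1.** The vector $v=m_0(V)$ is centered, with $\|v\|\le1$, $\|v\|_\infty\le R/\sqrt\nu$ and $\|v\|_*\approx0$. It is likely that $\|\lambda T(\sigma v)\|\ge c_0$.

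*Proof.* Let $M_{ij}=\lambda T_{ij}\sigma_i\sigma_j$, so that $\|M\|_F\le\Lambda^2$, and let $\Gamma_0(Z)=\frac1n\operatorname{tr}(MZ)$. We first show that
$$\sup_{Z\in\mathcal Z}|\Gamma(Z)-\Gamma_0(Z)|\approx0.\tag{3}$$

We need an elementary inequality. Let $v,v'$ be random vectors with $\mathbb Ev_i'^2\le s^2$ for all $i$, and let $(\tilde v,\tilde v')$ be mean-zero Gaussian with the same second moments. Then $\mathbb Ev_i'v_j=(\frac\pi2\mathbb Ev_i'^2)^{1/2}\,\mathbb E[\operatorname{sign}(\tilde v_i')\tilde v_j]$. So for any fixed matrix $X$,
$$|\mathbb E\langle v',Xv\rangle|\le2s\,\mathbb E\|X\tilde v\|_1 .\tag{4}$$

Put $\bar\chi=(1-\chi)/\eta$. Up to a diagonal whose contribution is $o(1)$,
$$\bar\chi\circ L=\frac w{\sqrt d}\circ\Big[(p-P)+(P-\hat P)+(\bar\chi-1)\circ(p-\hat P)+\bar\chi\circ(A-p)\Big].$$
Call the four terms $X_1,\dots,X_4$. For $Z\in\mathcal Z$, take an auxiliary vector $v\sim\mathcal N(0,Z)$. It is centered, $\mathbb E_v\|v\|^2\le C_1$, and $\mathbb E_v\operatorname{dist}(v,E_0)^2\le R^{-6}$.

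*First term.* Lemma 2(b) gives $\|X_1-M\|_F\to0$.

*Second term.* By (4) and Lemmas 3(a) and 6,
$$\tfrac1n|\operatorname{tr}(X_2Z)|\le2R\Lambda\,\mathbb E_v\|v\|_*\le2R\Lambda\big(KR^{-3}+\sqrt{C_1}\,\beta\big)\approx0 .$$

*Third term.* The mask is independent of $p-\hat P$. By Hoeffding's inequality and a union bound, w.h.p. all sign vectors $\tau,\tau'$ satisfy $|\tau^{\mathsf T}X_3\tau'|\le C_\eta\sqrt{n/d}\,\|p-\hat P\|_F=o(n)$. Grothendieck's inequality and $Z_{ii}\le R^2$ then give $\sup_Z|\operatorname{tr}(X_3Z)|=o(n)$.

*Fourth term.* Condition on everything except the entries $A_{ij}$ with $i,j\in V$ and $\chi_{ij}=0$. This determines $E$. Up to symmetry, $X_4$ has independent mean-zero entries, bounded by $C_\eta$ and of variance at most $C_\eta/n$.

Let $\Theta=\sup_{\|v\|\le1}\|X_4v\|_1$. Split $X_4$ into its two triangular halves, each with independent rows. For fixed $v$ the mean of $\|X_4v\|_1$ is at most $C_\eta$. Symmetrization and contraction bound the expected uniform deviation by $Cn^{-1/2}(\mathbb E\|X_4\|_F^2)^{1/2}$. Hence $\mathbb E\Theta\le C_\eta$.

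Take an $R^{-3}$-net of the ball of radius $R^2$ in $E$, and clip its vectors entrywise to $[-R^2,R^2]$. The resulting set $\mathcal M$ has at most $(3R^5)^{\dim E}$ elements. By Bernstein's inequality, each $v'\in\mathcal M$ satisfies $|\langle v',X_4v'\rangle|\le1/R$ except with probability $2e^{-c_Rn}$. For small $h$, this holds w.h.p. on all of $\mathcal M$.

Clipping the Gaussian vector $v$ at $R^2$ changes it by $O(R^{-3})$ in root mean square. Since clipping is a contraction, the point $v'\in\mathcal M$ nearest to $v$ has $\mathbb E_v\|v-v'\|^2\le CR^{-6}$. Applying (4) to $\langle v+v',X_4(v-v')\rangle$ gives
$$\tfrac1n|\operatorname{tr}(X_4Z)|\le(1+C\Theta)/R\approx0 .$$
This proves (3).

*A good feasible point.* Clip $u$ at $R/2$ and center it, obtaining $\bar u$. By Lemma 4(a) and (2), $\|\bar u-u\|=O_P(R^{-4})$, and $\|\bar u\|\le\|u\|$. Lemma 5 shows that $\bar u\bar u^{\mathsf T}\in\mathcal Z$ is likely. By Lemma 4(d), $\|M(u-u^0)\|\to0$. Hence
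$$|\Gamma_0(\bar u\bar u^{\mathsf T})|\approx|\lambda|\langle\phi,T\phi\rangle\ge|\lambda|\gamma\ge1/\Lambda .$$

*Rounding.* By (3), it is likely that the computed solution has $|\Gamma_0(Z)|\ge3/(4\Lambda)$. Since $\sum_r\langle v_r,Mv_r\rangle^2\le\Lambda^4$ and $\sum_r\nu_r\le C_1$, the terms with $\nu_r<\nu$ contribute at most $\Lambda^2\sqrt{C_1\nu}=1/(4\Lambda)$. Some $r$ with $\nu_r\ge\nu$ therefore has $|\langle v_r,Mv_r\rangle|\ge2c_0$.

For every $r$ with $\nu_r\ge\nu$, the matrix $\nu v_rv_r^{\mathsf T}$ lies in $\mathcal Z$. By (3) again, the selected vector $v$ likely satisfies $c_0\le|\langle v,Mv\rangle|\le\|\lambda T(\sigma v)\|$. Membership in $\mathcal Z$ also gives centering, the bound on $\|v\|_\infty$, and $\|v\|_*\le KR^{-3}/\sqrt\nu+\beta\approx0$. ∎

### D. Refinement and proof of Theorem 2

We use the mean central limit theorem [24]. A sum of independent variables, each bounded by $e$ in absolute value, can be coupled with the Gaussian of the same mean and variance at expected distance $O(e)$.

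Call a node *regular* if $|b_i-(1-2\eta)\sqrt d\,\theta_i|\le d^{1/4}$. By Lemma 2(a), all but $o_P(n)$ nodes of $W$ are regular.

**Lemma 7 (One step).** Let $v$ be a centered vector on a union $V'$ of parts, computed without the edges between $V'$ and another part $U$. Suppose $\|v\|\le1$, $\|v\|_\infty\le C_R$ and $\|v\|_*\approx0$. Put
$$\mu=\lambda T(\sigma v),\qquad s^2=Tv^2+\eta,\qquad q=\psi(\mu^2/s^2)1_U .$$
Let $g$ be the field of $v$ on $U$, and let $m$ be computed from $g$ as in item 1 of Step 3.

(a) On $U$, $\|g-\mu\sigma-sG'\|_1\approx0$. Here $G'$ is a standard Gaussian vector independent of $\mathcal F$, $\sigma$ and $v$.

(b) On $U$, $(\hat\mu_{b_i})_i\approx|\mu|$. Uniformly over unions $\mathcal B$ of bins,
$$\|m1_{\mathcal B}\|_*\approx0,\qquad T(\sigma m1_{\mathcal B})\approx T(\operatorname{sign}(\mu)q1_{\mathcal B}),\qquad T(m^21_{\mathcal B})\approx T(q1_{\mathcal B}).$$

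(c) $\langle\sigma,1_U\operatorname{sign}g\rangle\approx\langle1_U,\operatorname{sign}(\mu)\,\omega(\mu^2/s^2)\rangle$.

*Proof.* (a) Condition on everything except those edges and the added noise. The $g_i$ are then independent. Their mean vector is $d^{-1/2}(w\circ(p-\hat P))v$, which is $\mu\sigma$ up to a negligible error in $\|\cdot\|_1$, by Lemmas 3(a) and 2(b). Their variances are
$$\eta+\frac1d\sum_jw_{ij}^2p_{ij}(1-p_{ij})v_j^2,$$
which differ from $s_i^2$ by $o(1)$ on average. The summands $L_{ij}v_j$ are $O(C_Rd^{-1/2})$, so the mean central limit theorem applies to each $i$.

(b) By (1) and Cauchy–Schwarz,
$$|\mu_i-\mu_{i'}|\le\Lambda^{5/2}|\theta_i-\theta_{i'}|^{1/2},\qquad |s_i^2-s_{i'}^2|\le C_R|\theta_i-\theta_{i'}| .\tag{5}$$
At a cost $o_P(1)$, we may thus replace $(\mu,s)$ on each bin by its value at one regular node.

The variables $|\mu_i\sigma_i+s_iG_i'|$ are then i.i.d. within each bin, and there are $o(n)$ bins. By (a), the $W_1$ distance between the empirical law of $|g|$ and the law of $|\mu+sG|$ is negligible on average over the nodes. The map $(\mu,s)\mapsto\text{law of }|\mu+sG|$ is continuous on the compact parameter set. It is injective, as the symmetrized characteristic function $\cos(\mu x)e^{-s^2x^2/2}$ shows. So the fitted parameters are $\approx(|\mu|,s)$, and
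$$m\approx\tilde m=1_U\tanh\big(|\mu|(\mu\sigma+sG')/s^2\big).$$

The entries of $\tilde m$ are conditionally independent and bounded, with means $\operatorname{sign}(\mu)q\sigma$ and second moments $q$. The factor $\operatorname{sign}(\mu)q$ is constant on bins, so the mean has seminorm at most $\|\sigma1_U\|_*$. This tends to zero by Lemmas 2(c) and 3(b). The fluctuation also has vanishing seminorm, by Lemma 3(b). Restricting to $\mathcal B$ can only decrease $\|\cdot\|_*$.

Finally, let $\zeta$ be the fluctuation of $\sigma\tilde m$ or of $\tilde m^2$, and let $n_b$ be the size of bin $b$. Then $\sum_b\mathbb E\|T(\zeta1_{b_i=b})\|\le C\sum_b\sqrt{n_b}/n\to0$. This gives the two remaining claims, uniformly in $\mathcal B$.

(c) Since $s\ge\sqrt\eta$, the error in (a) changes a negligible fraction of the signs. Apply the law of large numbers. ∎

Call $m\in[-1,1]^V$ *calibrated*, with sign $\varsigma=\pm1$ and profile $q\in[0,1]^V$, if
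$$\|m\|_*\approx0,\qquad T(\sigma m)\approx\varsigma Tq,\qquad Tm^2\approx Tq .$$
The sign and profile may be random. A sum of at most $J$ calibrated vectors with disjoint supports and a common sign is calibrated. Also $\|m-m^\circ\|^2\le\|m\|_*$, so $m^\circ$ obeys the same three relations and satisfies the norm conditions of Lemma 7.

**Proposition 2.** There are $c,C>0$, depending only on $\Lambda,\delta$, such that each vector $m_r(V)$ computed by the algorithm, $1\le r\le t$, is calibrated. It is likely that its profile satisfies
$$\lambda^2Tq\ge\Psi^{r-1}(cj_c)-C^r\eta .\tag{6}$$

*Proof.* We use induction on $r$. We first show that each piece $m^U$ is calibrated, with some sign $\varsigma_U$ and a profile $q^U$ for which it is likely that
$$\langle1,Tq^U\rangle\ge c'|U|/n,\qquad c'=c'(\Lambda,\delta)>0.\tag{7}$$
We then show that item 3 of Step 3 makes the signs agree.

*The case $r=1$.* By Proposition 1, likely $\|\mu\|\ge c_0$, while $|\mu|\le\Lambda^2$. Cut $[0,1]$ into intervals of length $c_1/2$. By (5), one of them contains the $\theta_i$ of a constant fraction of the nodes, all with $|\mu_i|\ge c_0/2$. W.h.p. the random part $U$ receives at least half its expected share of each interval containing that many nodes.

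The regular nodes of such an interval fit in one of the windows of item 2. By Lemma 7(b), the retained bins therefore likely contain a constant fraction of $U$. Apart from a negligible number, the retained nodes are regular and have $|\mu_i|\ge c_0/4$. By (5) and the choice of $c_1$, $\mu$ varies by at most $c_0/8+o(1)$ over these nodes. It thus has a single sign $\varsigma_U$ on them.

So $m^U$ is calibrated, with $q^U=\psi(\mu^2/s^2)$ on these nodes and zero elsewhere. On them, both $q_i^U$ and $(T1)_i\ge\mu_i^2/\Lambda^3$ are bounded below. This gives (7). Summing (7) over $U$ and using (O) gives (6) for $q=\sum_Uq^U$. We take $c$ small enough for Lemma 1(b), and note that it does not depend on $t$ or $\eta$.

*The case $r\ge2$.* Let $m_{r-1}(V\setminus U)$ have sign $\varsigma$ and profile $q'$. It was computed without the edges between $U$ and $V\setminus U$. In Lemma 7 we have $\mu\approx\varsigma\lambda Tq'$ and $s^2\approx Tq'+\eta$. So $m^U$ is calibrated with sign $\varsigma\operatorname{sign}\lambda$ and profile
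$$q^U=\psi(\xi^U)1_U,\qquad \xi^U=\frac{\lambda^2(Tq')^2}{Tq'+\eta}\ge\lambda^2Tq'-\Lambda^2\eta .\tag{8}$$
The function $\psi$ is increasing and 1-Lipschitz, and $V$ omits at most $5\eta n$ nodes. The induction hypothesis therefore gives (6).

By Lemma 1(b), $\Psi^{r-2}(cj_c)\ge\alpha_1cj_c$ and $T1\ge\xi^\star/\lambda^2\ge cj_c/\Lambda^2$. W.h.p. $U$ contains at least half its share of the first $\lceil cn\rceil$ nodes. So (7) holds when $\eta$ is small in terms of $t$.

*Alignment.* No piece at level $r$ uses an edge between $U_r$ and $V$, and distinct pieces have disjoint supports. Lemma 7(a) therefore applies to $\tilde g^U$ and $\tilde g^{U^*}$ with independent Gaussian vectors. It gives
$$\langle\tanh\tilde g^U,\tanh\tilde g^{U^*}\rangle\approx\frac{\varsigma_U\varsigma_{U^*}}n\sum_{i\in U_r}\tau_i^U\tau_i^{U^*},$$
where
$$\tau_i^U=\mathbb E_G\tanh\Big(|\lambda|(Tq^U)_i+\sqrt{(Tq^U)_i+\eta}\;G\Big)\ge0 .$$
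By (7) and (O), both factors are bounded below on an initial segment of the nodes, and $U_r$ contains a positive fraction of that segment. These lower bounds do not depend on $R,k,h$. It is therefore likely that every relative sign is identified correctly. ∎

*Proof of Theorem 2.* At level $t$, the aligned pieces likely have a common sign. Combine Lemma 7(c), (6), (8) and Lemma 1(b), and allow for the at most $5\eta n$ omitted nodes. Up to an error $\approx0$,
$$|\langle\hat\sigma,\sigma\rangle|\ge\mathrm{Opt}-\big((1-\alpha_{t-2})\Lambda^3+C^t\eta\big)^{1/2}-10\eta .$$
Choose $t$ and then $\eta$ so that the displayed loss is at most $\epsilon/2$. Then choose $R$, $k$ and $h$, in that order, so that the remaining error exceeds $\epsilon/4$ with limiting probability at most $\epsilon/4$. All these choices depend only on $\Lambda$ and $\epsilon$. ∎

### E. Proof of Theorem 1

We use the pinning lemma [21], [22]. Reveal the labels of $N$ independent uniform nodes, with $N$ uniform on $\{0,\dots,\lfloor\sqrt n\rfloor\}$. Then, uniformly over observations $X$ that are independent of the choice of these nodes,
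$$\mathbb E\,\frac1{n^2}\sum_{j,j'}\big|\operatorname{Cov}(\sigma_j,\sigma_{j'}\mid X,\text{revealed labels})\big|\to0.\tag{9}$$
Let $\bar m_i=\mathbb E[\sigma_i\mid A,\text{revealed labels}]$ and $q_i=\mathbb E\bar m_i^2$. By (9) with $X=A$, every estimator satisfies
$$\mathbb E|\langle\hat\sigma,\sigma\rangle|\le\mathbb E\|\bar m\|_1+o(1).\tag{10}$$

Fix a node $i$. It is revealed with probability $o(1)$, so we may suppose it is not. Write $[\,\cdot\,]$ for the posterior mean given the revealed labels and the graph with $i$ deleted. Put $m_j=[\sigma_j]$ and $\zeta_i=\lambda^2\sum_{j\ne i}T_{ij}m_j^2$.

Given these data and $\sigma_i$, row $i$ has density $F=[\prod_{j\ne i}(1+\lambda\sigma_i\sigma_jy_{ij})]$ under $\mathbb P_0$, where the average is over the other labels. Compare it with the density $F'=\prod_{j\ne i}(1+\lambda\sigma_im_jy_{ij})$. For independent posterior samples $\sigma,\sigma'$,
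$$\mathbb E_0(F-F')^2=\big[e^{\lambda^2\sum_jT_{ij}\sigma_j\sigma_j'}\big]-2\big[e^{\lambda^2\sum_jT_{ij}\sigma_jm_j}\big]+e^{\zeta_i}+O(1/n),$$
with sums over $j\ne i$. Both random exponents are bounded and have posterior mean $\zeta_i$. By (9), their posterior variances vanish in expectation. We may thus replace $F$ by $F'$ at a total variation cost $o(1)$, which changes Bayes risks for bounded losses by $o(1)$.

Under $F'$, the posterior mean of $\sigma_i$ is $\tanh\sum_j\operatorname{artanh}(\lambda m_jy_{ij})$. Since $|y_{ij}|\le\Lambda/\sqrt d$, the mean central limit theorem replaces this sum by $\zeta_i\sigma_i+\sqrt{\zeta_i}\,G$.

Deleting data cannot increase the second moment of a posterior mean, so $\mathbb E\zeta_i\le\lambda^2(Tq)_i$. Jensen's inequality now gives, uniformly in $i$,
$$q_i\le\psi\big(\lambda^2(Tq)_i\big)+o(1),\qquad \mathbb E|\bar m_i|\le\omega\big(\lambda^2(Tq)_i\big)+o(1).$$
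Iterating the first inequality from $q\le1$ shows that $\lambda^2Tq\le\bar\xi^r+o(1)$ for each fixed $r$. The two parts of Lemma 1 together show that $\|\bar\xi^r-\xi^\star\|\to0$ as $r\to\infty$, uniformly over the model. The second inequality and (10) complete the proof. ∎

## IV. CONCLUSION

For two symmetric classes with diverging degrees, monotonicity alone is enough to correct for degree heterogeneity at the critical scale. A polynomial-time method then approaches the accuracy of an oracle that knows every background probability.

The constants in the algorithm are very large, and we make no claim about its performance on networks of practical size. The theorems do not cover bounded degrees, unequal class sizes or more than two classes. In the last two cases the fixed-point equation can have several stable solutions, so the proper benchmark may be the best efficient oracle rather than the Bayes oracle.
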